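# Unsupervised Sequential Selection with Contextual Information: A Correction and a Short Regret Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the main theorem of Verma, Hanawal, Szepesvári and Saligrama (2020), a logarithmic regret bound for their algorithm USS-PD in *Contextual Unsupervised Sequential Selection* (USS). The theorem is false as stated: USS-PD has linear regret on a three-arm instance that meets all of its hypotheses. We repair the algorithm with an audit, which spends one exploration round for each past decision found to be wrong. Under the original hypotheses, the repaired algorithm attains the claimed bound up to a factor of 14, without knowing the horizon or the gaps. The proof is a short counting argument, and the only results it imports are the inequalities of Ville and McDiarmid. When the gap is at most $1/2$, we also recover the claimed constant for USS-PD itself by tuning its warm-up to the horizon and the gaps.

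## 1 Introduction

Diagnostic and screening systems often run their tests in a fixed order, cheap ones first, and must decide for each input where to stop. When true labels never arrive, the accuracy of a test cannot be measured. The learner sees only whether two tests disagree. Verma et al. (2020) formulate the contextual version of this problem and propose the optimistic algorithm USS-PD. Their main result (their Theorem 2) bounds its regret by $O(Kd'\log T/\xi^2)$ for $K$ arms, feature dimension $d'$, horizon $T$ and gap $\xi$.

Our aim is a simpler proof of this result. We cannot prove it exactly as printed, because it is false. We prove the following instead.

- USS-PD can have linear regret under the stated hypotheses (Theorem 1).
- With a new exploration schedule and a smaller confidence radius, the same selection rule satisfies the claimed bound, with the constant 16 replaced by 224 (Theorem 2). The hypotheses, the confidence level and the dependence on every parameter are retained.
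- If $\xi\le 1/2$, USS-PD itself satisfies the claimed bound with the constant 16 once its warm-up length is allowed to depend on $T$ and the gaps (Theorem 3).

The main technical difficulty is that the arms used in a round depend on its context. The collected data are therefore biased, and they may never resolve the uncertainty that causes the mistakes. We handle this by counting mistakes in hindsight. A mistake that the current estimates recognize is paid for with an unbiased exploration round, and enough such rounds end all mistakes. A mistake that they do not recognize is a data point of high leverage. There are few of those, because leverages sum to the dimension.

The original argument relies on the self-normalized inequality of Abbasi-Yadkori et al. (2011), the maximum likelihood analysis of Li et al. (2017), and a random matrix theorem of Vershynin (2012). Ours uses none of these, and no lemma of Verma et al. (2020).

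**Related Work.** *Unsupervised sequential selection:* Weak dominance and the use of disagreements in place of losses originate with Hanawal et al. (2017). Verma et al. (2019) give a non-contextual algorithm that tests a candidate arm against both earlier and later arms. Our audit applies their test against earlier arms to past rounds. The contextual regret rate is restated by Verma (2022), and we know of no earlier correction or alternative proof.

*Generalized linear models (GLM):* Our confidence lemma uses a known technique, combining likelihood-ratio mixtures (Robbins, 1970) with the Gaussian-prior bound of Kakade and Ng (2004). Lee et al. (2024), Kirschner et al. (2025) and Clerico et al. (2025) develop this approach in general. The last of these also notes that the mixture may depend on the true parameter.

*Forced exploration:* Goldenshluger and Zeevi (2013) use forced rounds to obtain unbiased contexts, and Bastani et al. (2021) trigger exploration with an eigenvalue test. The identity for the sum of leverages is classical (Hoaglin and Welsch, 1978). Our contributions are the counterexample, the audit and the resulting count.

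## 2 Problem Setting

We use the model of Verma et al. (2020). There are $K\ge2$ arms with known costs $c_i\ge0$, and $C_i\doteq c_1+\dots+c_i$. Trade-off weights are absorbed into the costs.

The vectors $(x_t,Y_t,Y_t^1,\dots,Y_t^K)$ are independent and identically distributed (IID). Here $x_t\in\mathcal X$ is a context, $Y_t\in\{0,1\}$ is a hidden label, and $Y_t^i\in\{0,1\}$ is the output of arm $i$. In round $t$, the learner chooses an arm $I_t$ from the past and $x_t$. It then observes $Y_t^1,\dots,Y_t^{I_t}$.

Let $\gamma_i(x)\doteq\mathbb P\{Y^i\ne Y\mid X=x\}$. The optimal arm $i^\star(x)$ is the largest minimizer of $\gamma_i(x)+C_i$. With $i_t^\star\doteq i^\star(x_t)$, the regret is

$$\mathfrak R_T=\sum_{t=1}^T\big(\gamma_{I_t}(x_t)+C_{I_t}-\gamma_{i_t^\star}(x_t)-C_{i_t^\star}\big).$$

We write $R_{max}$ for the largest possible regret in one round.

### 2.1 Contextual Weak Dominance

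For $i<j$, let $p_{ij}(x)\doteq\mathbb P\{Y^i\ne Y^j\mid X=x\}$. For $h\ge2$, define

$$\xi_h\doteq\inf_{x:\ i^\star(x)<h}\big(C_h-C_{i^\star(x)}-p_{i^\star(x)h}(x)\big),\qquad \xi\doteq\min_{h\ge2}\xi_h, \tag{1}$$

where $\inf\emptyset=\infty$. Verma et al. take this infimum along the infinite sequence of contexts. That is almost surely the essential infimum, so the definitions agree once a null set is removed from $\mathcal X$.

**Definition 1 (Contextual Weak Dominance (CWD)).** An instance satisfies CWD if $\xi>0$.

### 2.2 Selection Criteria for Optimal Arm

If one arm is wrong and another is right, they disagree. Together with the optimality of $i^\star=i^\star(x)$, this gives

$$C_{i^\star}-C_i\le\gamma_i(x)-\gamma_{i^\star}(x)\le p_{ii^\star}(x)\qquad\text{for all } i<i^\star. \tag{2}$$

Under CWD, $i^\star$ is therefore the first arm $i$ with $p_{ij}(x)<C_j-C_i$ for all $j>i$.

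## 3 Parameterization of Pairwise Disagreement Probability

Let $\mu(z)=1/(1+e^{-z})$, whose Lipschitz constant is $k_\mu=1/4$. Each pair $i<j$ has a known feature map $\Phi_{ij}:\mathcal X\to\mathbb R^{d'}$ and an unknown parameter $\theta_{ij}^\star$ such that $p_{ij}(x)=\mu(\Phi_{ij}(x)^\top\theta_{ij}^\star)$. The following conditions are those of Verma et al. (2020).

**Assumption 1 (GLM).** There are $\kappa,\lambda_\Sigma,\sigma>0$ such that, for every pair and every context:

- $\|\Phi_{ij}(x)\|_2\le1$;
- $\dot\mu(\Phi_{ij}(x)^\top\theta)\ge\kappa$ whenever $\|\theta-\theta_{ij}^\star\|_2\le1$;
- $\mathbb E[\Phi_{ij}(X)\Phi_{ij}(X)^\top]\succeq\lambda_\Sigma I$;
- given the context, the centered disagreement indicator is $\sigma$-sub-Gaussian.

That indicator has variance $p_{ij}(1-p_{ij})=\dot\mu(\Phi_{ij}^\top\theta_{ij}^\star)$. Using this, and taking a trace in the third condition, we get

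$$\kappa\le\dot\mu(\Phi_{ij}(x)^\top\theta_{ij}^\star)\le\min\{p_{ij}(x),\ \sigma^2,\ 1/4\},\qquad d'\lambda_\Sigma\le1. \tag{3}$$

After $t$ rounds, the pair $(i,j)$ has been observed in the rounds $S_j^t\doteq\{s\le t:I_s\ge j\}$. Let

$$V_{ij}^t\doteq\sum_{s\in S_j^t}\Phi_{ij}(x_s)\Phi_{ij}(x_s)^\top .$$

Let $\hat\theta_{ij}^t$ be the maximum likelihood estimate from these observations, or $0$ if there is no unique maximizer. We write $\|v\|_A^2=v^\top Av$ and

$$\ell\doteq\log\frac{K^2}{2\delta},\qquad L_t\doteq\frac{d'}2\log\Big(1+\frac{2t}{d'}\Big)+\ell,\qquad D\doteq\Big(\frac{1+\sqrt\ell}{\lambda_\Sigma}\Big)^2 .$$

The leading term of the claimed regret bound is

$$P_T\doteq\sum_{h=2}^K\frac{16}{\lambda_\Sigma}\Big(\frac{k_\mu\sigma}{\xi_h\kappa}\Big)^2L_T=\frac{\sigma^2L_T}{\lambda_\Sigma\kappa^2}\sum_{h=2}^K\frac1{\xi_h^2}.$$

## 4 Algorithm for Contextual USS: USS-PD with Audits

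Given a confidence radius $\rho_t$, the optimistic estimate of $p_{ij}(x)$ after $t$ rounds is

$$\tilde p_{ij}^{\,t}(x)\doteq\mu\Big(\Phi_{ij}(x)^\top\hat\theta_{ij}^t+\rho_t\|\Phi_{ij}(x)\|_{(V_{ij}^t)^{-1}}\Big).$$

**Definition 2 (Selection Rule).** At time $t$, arm $i$ *beats* arm $j>i$ on $x$ if $\tilde p_{ij}^{\,t}(x)<C_j-C_i$. In round $t+1$, the *selection rule* chooses the first arm that beats all later arms on $x_{t+1}$. Arm $K$ qualifies vacuously.

USS-PD selects arm $K$ for $m$ rounds. It then follows the selection rule with radius $\alpha_t\doteq2\sigma\sqrt{L_t}/\kappa$. Theorem 2 of Verma et al. (2020) takes $m=a_0\lambda_\Sigma^{-2}(d'+\ell)+2/\lambda_\Sigma$. It claims that, under CWD and Assumption 1, with probability at least $1-2\delta$,

$$\mathfrak R_T\le R_{max}\bigg[m+(K-1)\Big(\frac{a_1\sqrt{d'}+a_2\sqrt\ell}{\lambda_\Sigma}\Big)^2+P_T\bigg], \tag{4}$$

where $a_0,a_1,a_2$ are positive universal constants. Our first result refutes this claim.

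**Theorem 1 (Linear Regret of USS-PD).** *There is an instance with $K=3$ and $d'=1$, satisfying CWD and Assumption 1, on which USS-PD has*

$$\mathfrak R_T\ge(T-t_0)/100\quad\text{for all }T$$

*with probability tending to $1$ as $m\to\infty$, uniformly in $\delta$. Here $t_0$ is deterministic and does not depend on $T$.*

The prescribed $m$ tends to infinity as $\delta\to0$. Hence (4) fails for small $\delta$ and large $T$, whatever the universal constants are.

In the example, uncertainty about the pair $(1,3)$ makes the learner pass over the optimal arm 1. It then stops at arm 2, so it does not observe that pair. The original proof counts each round in which an arm $h$ is preferred to $i_t^\star$ as an observation of $(i_t^\star,h)$, and this is the step that fails.

The repaired algorithm, USS-PD-A, uses the radius

$$\beta_t\doteq\sqrt{2L_t/\kappa},$$

which is at most $\alpha_t/\sqrt2$ by (3). Each of its rounds is either *forced* or *free*.

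> **USS-PD-A** Algorithm for Contextual USS using Pairwise Disagreement and Audits
>
> **Input:** $\delta\in(0,1)$ and $\kappa$.
>
> Discard every arm $h$ with $C_h>C_1+1$, and let $K$ be the number of arms left.
>
> **For** $t=0,1,2,\dots$:
>
> 1. Call time $t$ *ready* if $\lambda_{min}(V_{ij}^t)>\beta_t^2$ for all $i<j$.
> 2. If $t$ is ready, audit the past. A free round $s\le t$ is *refuted* if, at time $t$, some arm $i<I_s$ beats $I_s$ on $x_s$. Let $r_t$ be the number of such rounds.
> 3. Let $n_t$ be the number of forced rounds so far. If $t$ is not ready or $n_t<r_t$, then round $t+1$ is forced: select arm $K$.
> 4. Otherwise round $t+1$ is free: follow the selection rule.

**Remark 1.** A discarded arm is never optimal, since error rates lie in $[0,1]$. Discarding it can only reduce the bound below, and the regret is zero if one arm remains. In analyzing USS-PD-A, we may thus assume $K\ge2$ and $C_K-C_1\le1$.

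**Remark 2.** Whether a round is forced is decided before its context is drawn. We may therefore regard the forced rounds as reading their contexts, in order, from a separate IID sequence. The algorithm needs no knowledge of $T$, $\xi_h$, $\lambda_\Sigma$ or $\sigma$.

### 4.1 Regret Analysis of USS-PD-A

Throughout, CWD and Assumption 1 hold and $\delta\in(0,1)$. All proofs are in the supplementary material. The first two lemmas contain the probabilistic part of the analysis.

**Lemma 1.** *Fix $n$, and let $X_1,\dots,X_n$ be IID contexts. With probability at least $1-\delta$, every pair satisfies*

$$\lambda_{min}\Big(\sum_{s=1}^n\Phi_{ij}(X_s)\Phi_{ij}(X_s)^\top\Big)\ge\lambda_\Sigma\big(n-\sqrt{nD}\big).$$

**Lemma 2 (Confidence Ellipsoid).** *For any learner, with probability at least $1-\delta$, we have $\|\hat\theta_{ij}^t-\theta_{ij}^\star\|_{V_{ij}^t}\le\beta_t$ for all pairs and all ready times $t$.*

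The next lemma describes how the optimal arm compares with the arms on either side of it. Put $\Psi_h\doteq3\sigma^2L_T/(\kappa\xi_h^2)$, so that $\sum_h\Psi_h=3\kappa\lambda_\Sigma P_T$.

**Lemma 3.** *Use the radius $\beta_t$, and suppose the event of Lemma 2 holds. Let $t\le T$ be ready, let $x$ be any context, and let $i^\star=i^\star(x)$.*

*(a) No arm $i<i^\star$ beats $i^\star$ on $x$.*

*(b) If $i^\star$ does not beat an arm $h>i^\star$ on $x$, then $\|\Phi_{i^\star h}(x)\|^2_{(V_{i^\star h}^t)^{-1}}\ge1/\Psi_h$.*

We can now state the corrected theorem.

**Theorem 2 (Regret Upper Bound).** *For every $T$, with probability at least $1-2\delta$, USS-PD-A satisfies*

$$\mathfrak R_T\le R_{max}\,(4D+14P_T).$$

*In particular, it satisfies (4) with $a_1=a_2=2$, with the term $m$ omitted, and with the constant 16 in $P_T$ replaced by 224.*

**Corollary 1.** *For fixed $\kappa,\sigma,\lambda_\Sigma,\delta$ and $T\ge K$, USS-PD-A has regret $O(Kd'\log T/\xi^2)$ with probability at least $1-2\delta$.*

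If the horizon and the gaps are known, it is enough to retune the original algorithm.

**Theorem 3 (Tuned Warm-up).** *Suppose $\xi\le1/2$, and run USS-PD with $m=\lfloor4D/3+P_T\rfloor+1$. With probability at least $1-2\delta$, we have $\mathfrak R_T\le R_{max}(4D+P_T)$.*

## 5 Conclusion and Future Directions

USS-PD can be misled indefinitely by a pair of arms that it rarely observes. Matching forced rounds to recognized mistakes restores the claimed bound up to a constant, and it reduces the analysis to counting leverages. We have not optimized the factor 14. The audit also revisits all stored contexts, and it would be useful to know whether a small summary of the past suffices.

---

# Supplementary Material

## A Missing Proofs from Section 4

We use two standard inequalities.

- **Ville (1939).** A nonnegative martingale with $M_0=1$ satisfies $\mathbb P\{\sup_tM_t>e^\ell\}\le e^{-\ell}$.
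- **McDiarmid (1989).** Let $F$ be a function of $n$ independent variables that changes by at most $c$ when one of them is changed. Then $\mathbb P\{F>\mathbb EF+s\}\le\exp(-2s^2/(nc^2))$ for $s>0$.

There are fewer than $K^2/2$ pairs, and $e^{-\ell}=2\delta/K^2$. For Lemmas 1 and 2, it thus suffices to fix a pair and bound its failure probability by $e^{-\ell}$. In those two proofs we drop the subscript $ij$.

### A.1 Proof of Lemma 1

Let $W=\sum_s\Phi(X_s)\Phi(X_s)^\top$, and let $F$ be the Frobenius norm of $W-\mathbb EW$. Independence gives $\mathbb EF^2\le n\,\mathbb E\|\Phi(X)\|_2^4\le n$. Changing one context changes $F$ by at most $\sqrt2$, because

$$\|uu^\top-vv^\top\|_F^2=\|u\|_2^4+\|v\|_2^4-2(u^\top v)^2\le2$$

for $u,v$ in the unit ball. By McDiarmid's inequality, $F\le\sqrt n+\sqrt{n\ell}=\lambda_\Sigma\sqrt{nD}$ except with probability $e^{-\ell}$. Finally, $\lambda_{min}(W)\ge n\lambda_\Sigma-F$. ∎

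### A.2 Proof of Lemma 2

Let $f_t(u)$ be the log-likelihood ratio of $\theta^\star+u$ to $\theta^\star$ for the disagreements observed by time $t$. Then $f_t(0)=0$ and

$$-\nabla^2f_t(u)=\sum_{s\in S_j^t}\dot\mu\big(\Phi(x_s)^\top(\theta^\star+u)\big)\,\Phi(x_s)\Phi(x_s)^\top .$$

This matrix lies between $0$ and $V^t/4$ everywhere, and it is at least $\kappa V^t$ on the unit ball.

Each arm is chosen before the outputs of its round are seen, so $e^{f_t(u)}$ is a martingale starting at one. So is its Gaussian average

$$M_t=(2\pi)^{-d'/2}\int e^{g_t(u)}\,du,\qquad g_t(u)\doteq f_t(u)-\tfrac12\|u\|_2^2 .$$

By Ville's inequality, $M_t\le e^\ell$ for all $t$, except with probability $e^{-\ell}$. Assume this holds, and let $t$ be ready.

With $H=I+V^t/4$, Taylor's theorem gives $g_t(u+v)\ge g_t(u)+\nabla g_t(u)^\top v-\frac12\|v\|_H^2$. Exponentiate and integrate over $v$. A linear term can only increase a centered Gaussian integral, so $M_t\ge e^{g_t(u)}(\det H)^{-1/2}$ for every $u$. The AM–GM inequality gives $\det H\le(1+t/(4d'))^{d'}$. Hence, for $\|u\|_2\le1$,

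$$f_t(u)\le\ell+\frac12+\frac{d'}2\log\Big(1+\frac t{4d'}\Big)\le L_t .$$

The last step uses $e(1+y/4)\le1+2y$ for $y\ge2$. It applies because $t\ge\operatorname{tr}V^t>d'\beta_t^2\ge 8d'\log 2$.

Let $\bar u$ maximize $f_t$ on the unit ball. Optimality gives $\nabla f_t(\bar u)^\top\bar u\ge0$, so expanding around $\bar u$ yields

$$0=f_t(0)\le f_t(\bar u)-\frac\kappa2\|\bar u\|_{V^t}^2 .$$

Thus $\|\bar u\|_{V^t}^2\le2L_t/\kappa=\beta_t^2$. Readiness now implies $\|\bar u\|_2<1$. An interior maximizer of the strictly concave function $f_t$ is its unique global maximizer, so $\hat\theta^t=\theta^\star+\bar u$. ∎

### A.3 Proof of Lemma 3

For a pair $(i,j)$, put $z=\Phi_{ij}(x)^\top\theta_{ij}^\star$ and $w=\beta_t\|\Phi_{ij}(x)\|_{(V_{ij}^t)^{-1}}$. Readiness gives $w\le1$. By Lemma 2 and the Cauchy–Schwarz inequality,

$$p_{ij}(x)=\mu(z)\le\tilde p_{ij}^{\,t}(x)\le\mu(z+2w).$$

The first inequality and (2) prove (a).

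For (b), take the pair $(i^\star,h)$. By (1) and (3),

$$\xi_h\le\mu(z+2w)-\mu(z)=2\sinh(w)\sqrt{\dot\mu(z)\,\dot\mu(z+2w)}\le\sigma\sinh w\le1.2\,\sigma w .$$

The equality follows from $\mu(z)=\frac12+\frac12\tanh\frac z2$ and $\sqrt{\dot\mu(z)}=1/(2\cosh\frac z2)$. Squaring and using $1.44\,\beta_t^2\le3L_T/\kappa$ proves (b). ∎

### A.4 Proof of Theorem 2

Let $N=\lfloor D+4P_T\rfloor+1$. We work on the event of Lemma 2 and on the event of Lemma 1 for the first $N$ contexts of the forced sequence (Remark 2). Together they have probability at least $1-2\delta$.

Call a free round $s\le T$ a *mistake* if $I_s\ne i_s^\star$, and let $M$ be the number of mistakes. Lemma 3(a) has two consequences: every mistake has $I_s>i_s^\star$, and every refuted round is a mistake. If $\xi=\infty$, then arm $K$ is always optimal and the regret is zero. Otherwise $\xi\le C_K-C_1\le1$.

**Step 1: $N$ forced rounds end all mistakes.** Suppose $t\le T$ and $n_t\ge N$. Since $\sqrt{ND}\le(N+D)/2$, every pair satisfies

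$$\lambda_{min}(V_{ij}^t)\ge\frac{\lambda_\Sigma(N-D)}2>2\lambda_\Sigma P_T\ge\max\{\beta_T^2,\Psi_2,\dots,\Psi_K\}.$$

The last inequality uses $\kappa\le\min\{\sigma^2,1/4\}$ and $\xi\le1$. So $t$ is ready. By Lemma 3(b), the optimal arm beats all later arms on every context, and round $t+1$ is not a mistake.

**Step 2: at a ready time $t\le T$, at most $3P_T$ past mistakes are unrefuted.** Let $s\le t$ be an unrefuted mistake, with $i=i_s^\star<h=I_s$. Then $s\in S_h^t$, and $i$ does not beat $h$ on $x_s$. By Lemma 3(b), round $s$ contributes at least $1/\Psi_h$ to the sum of leverages

$$\sum_{s'\in S_h^t}\|\Phi_{ih}(x_{s'})\|^2_{(V_{ih}^t)^{-1}}=\operatorname{tr}\big((V_{ih}^t)^{-1}V_{ih}^t\big)=d'.$$

So each pair $(i,h)$ accounts for at most $d'\Psi_h$ unrefuted mistakes.

If an arm $i<K$ is optimal for some $x$, then $c_{i+1}>p_{i,i+1}(x)\ge\kappa$ by CWD and (3). Since $c_2+\dots+c_K\le1$, there are at most $1/\kappa$ such arms. The number of unrefuted mistakes is therefore at most

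$$\frac{d'}\kappa\sum_{h=2}^K\Psi_h=3d'\lambda_\Sigma P_T\le3P_T .$$

**Step 3: the count.** Suppose there is a mistake, and let $t+1$ be the last one. That round is free, so $t$ is ready and $r_t\le n_t$. Step 1 gives $n_t\le N-1$. By Step 2,

$$M\le1+r_t+3P_T\le N+3P_T .$$

Now let $t+1\le T$ be the last forced round. Either $t$ is not ready, in which case $n_t<N$ by Step 1, or $n_t<r_t\le M$. Hence $n_T\le\max\{N,M\}\le N+3P_T$.

Only mistakes and forced rounds incur regret. Since $D\ge1$,

$$\mathfrak R_T\le R_{max}(M+n_T)\le R_{max}(2N+6P_T)\le R_{max}(4D+14P_T).\qquad∎$$

### A.5 Proof of Theorem 3

Apply Lemma 1 to the first $m$ contexts, and assume the event of Lemma 2. Since $\sqrt{mD}\le m/4+D$, for $m\le t\le T$ we have

$$\lambda_{min}(V_{ij}^t)>\frac34\lambda_\Sigma P_T\ge\frac{3\alpha_T^2}{16\xi^2}\ge\beta_T^2 .$$

All these times are therefore ready. Using $\beta_t\le\alpha_t/\sqrt2$, the estimates of USS-PD satisfy

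$$0\le\tilde p_{ij}^{\,t}(x)-p_{ij}(x)\le\frac{\alpha_T+\beta_T}{4\sqrt{\lambda_{min}(V_{ij}^t)}}\le\frac{1+2^{-1/2}}{\sqrt3}\,\xi<\xi .$$

By (1) and (2), every selection after the warm-up is optimal. Hence $\mathfrak R_T\le R_{max}\,m\le R_{max}(4D+P_T)$. ∎

## B The Counterexample: Proof of Theorem 1

**The instance.** Let $X$ and $U$ be uniform on $[0,1]$, and let $Y$ be a fair bit, all independent. Arm $i$ errs exactly when $U<\gamma_i$, where

$$(\gamma_1,\gamma_2,\gamma_3)=(0.4,\ 0.01,\ 0),\qquad(C_1,C_2,C_3)=(0,\ 0.4,\ 0.5).$$

The total losses are $0.4$, $0.41$ and $0.5$. Arm 1 is thus always optimal, and any other choice has regret at least $0.01$.

We have $p_{12}=0.39$, $p_{13}=0.4$ and $p_{23}=0.01$, so CWD holds with $\xi_2=0.01$ and $\xi_3=0.1$. Assumption 1 holds with $\Phi_{ij}\equiv1$, $\lambda_\Sigma=1$, $\sigma=1/2$ and some $\kappa>0$. In particular, $\theta_{13}^\star=-\log1.5$ and $\theta_{23}^\star=-\log99$.

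**A likely event.** Each estimate is the empirical log-odds of the observed disagreements of its pair. These observations form an initial segment of an IID sequence, because the arm is chosen before the outputs are seen.

Let $E_m$ be the event that, for each pair and all $n\ge m$, the log-odds of the first $n$ terms is within $1/2$ of $\theta_{ij}^\star$. By the strong law of large numbers and a union bound, $\mathbb P(E_m)\to1$, uniformly in $\delta$. Assume $E_m$.

**The two thresholds.** Let $k_t$ be the number of selections of arm 3 in the first $t$ rounds. The pairs $(1,3)$ and $(2,3)$ share the bonus $w_t=\alpha_t/\sqrt{k_t}$. For $t\ge m$:

- Round $t+1$ selects arm 1 only if $\tilde p_{13}^{\,t}<0.5$. This requires $w_t<\log1.5+\frac12<1$.
- Round $t+1$ selects arm 3 only if $\tilde p_{23}^{\,t}\ge0.1$. This requires $w_t\ge\log11-\frac12>\sqrt2$.

Let $t_0$ be the first $t\ge m$ with $\alpha_t\ge\sqrt m$, which exists because $\alpha_t$ increases to infinity. For $m\le t<t_0$ we have $w_t<1$, so arm 3 is not selected in round $t+1$. Therefore $k_{t_0}=m$ and $w_{t_0}\ge1$.

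The inequality $w_t\ge1$ then persists. If round $t+1$ does not select arm 3, then $w_{t+1}\ge w_t$. If it does, then $w_t>\sqrt2$ and $k_{t+1}\le2k_t$, so $w_{t+1}\ge w_t/\sqrt2>1$.

Consequently arm 1 is never selected after round $t_0$, and $\mathfrak R_T\ge(T-t_0)/100$. ∎
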